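\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\cq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\tv}[1]{\bigl\|#1\bigr\|_{\mathsf{TV}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcG}{\mathcal{G}}

\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{cor}{Corollary}
\renewcommand{\thecor}{\Alph{cor}}
\newtheorem{defn}{Definition}[subsection]
\newtheorem*{crit}{Drift Criteria}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\renewcommand{\thermk}{\Alph{rmk}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\sffamily Multicoloured Hardcore Model:\\
Fast Mixing by Counting Discrepancies}
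\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the multicoloured hardcore model, each vertex of a finite graph is either
inactive or holds one of $K$ colours, and neighbours never share a colour.
Olesker-Taylor used path coupling to show that Glauber-type dynamics for this
model mix fast, provided every vertex updates faster, by a fixed factor, than
its neighbours jointly propose any one colour.

We prove this theorem, with the same hypothesis and constants, by a short direct
count. We track the vertex--colour pairs which are present in exactly one of two
coupled copies. Each such pair is deleted faster than it produces new ones, so
their mean number decays exponentially.

We also shorten the application to queues. Under the same hypothesis, and with
arrival rates below the equilibrium service rates, one generator calculation
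gives positive recurrence and a bound on the mean queue lengths.
\end{abstract}

\begin{quote}\small
\emph{Keywords:} mixing time, hardcore model, partial colourings, coupling,
queueing

\emph{MSC 2020 subject classifications:} 60J27; 60C05, 60K25
\end{quote}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and Main Results}

We give a short proof of the fast-mixing theorem of Olesker-Taylor~\cite{OT24}
for the multicoloured hardcore model. A configuration of this model is a partial
colouring of a graph, with $K$ colours, in which every colour class is an
independent set. The case $K = 1$ is the ordinary hardcore model. One can think
of the vertices as transmitters, the colours as channels and the edges as
marking which transmitters cannot use the same channel at once.

The proof rests on one feature of the dynamics: whether a vertex may take colour
$k$ depends only on where colour $k$ currently is. So, when two copies are
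driven by the same randomness, a new disagreement about colour $k$ can be blamed
on an existing disagreement about \emph{that same colour}. The hypothesis of the
theorem says precisely that these disagreements reproduce subcritically.

The second theorem of \cite{OT24} places a queue at each vertex, served only
while that vertex is coloured. We give a short proof of this result too, with a
sharper bound.

\subsection{Glauber Dynamics}

Fix a finite, simple graph $G = (V,E)$ with $n$ vertices, and an integer
$K \ge 1$. Write $u \sim v$ for adjacency and $[K] \cq \{1,\dots,K\}$ for the
set of colours. The symbol $0$ marks an \emph{inactive} vertex; it does not
count as a colour.

\begin{defn}[State Space]
The set $\Omega$ consists of those $x \in \{0,1,\dots,K\}^V$ for which
$\{v \in V \mid x_v = k\}$ is an independent set for every $k \in [K]$.
Colour $k$ is \emph{blocked} at $v$ in $x$ if $x_u = k$ for some $u \sim v$.
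\end{defn}

\begin{defn}[Glauber-Type Dynamics]
\label{def:dyn}
Fix rates $\lambda \in (0,\infty)^V$ and probabilities $p \in [0,1]^V$.
The chain $X = (X^t)_{t \ge 0}$ on $\Omega$ updates each vertex $v$ at the rings
of an independent Poisson clock of rate $\lambda_v$, as follows.
\begin{itemize}
\item With probability $p_v$, the vertex proposes a uniform colour from $[K]$;
otherwise, it proposes nothing.
\item If it proposes a colour which is not blocked at $v$, then it takes that
colour. In every other case, it becomes inactive.
\end{itemize}
\end{defn}

\begin{defn}[Mixing Times]
For distributions $\mu$ and $\mu'$ on $\Omega$, put
$\tv{\mu - \mu'} \cq \max_{A \subseteq \Omega} |\mu(A) - \mu'(A)|$.
If $X$ has a unique invariant distribution $\pi$, then $\tmix(\eps)$ is the
infimum of the times $t$ at which
$\tv{\bbP_x[X^t \in \cdot] - \pi} \le \eps$ for every $x \in \Omega$.
\end{defn}

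The following is the main theorem of \cite{OT24}. Throughout,
$\lmin \cq \min_{v \in V} \lambda_v$.

\begin{thm}[Fast Mixing]
\label{thm:mix}
Let $\beta > 0$, and assume that
\begin{equation}
\label{eq:cond}
	\frac1K \sum_{v : v \sim u} p_v \lambda_v \le (1-\beta) \lambda_u
	\quad\text{for all}\quad u \in V.
\end{equation}
Then, for all $x,y \in \Omega$ and $t \ge 0$,
\begin{equation}
\label{eq:mix}
	\tv{\bbP_x[X^t \in \cdot] - \bbP_y[X^t \in \cdot]}
	\le \min\bigl\{ 2n e^{-\beta \lmin t}, \, 1 \bigr\}.
\end{equation}
Consequently, the invariant distribution $\pi$ is unique, and
\[
	\tmix(\eps) \le (\beta \lmin)^{-1} \log(2n/\eps)
	\quad\text{for all}\quad \eps \in (0,1).
\]
\end{thm}

\begin{rmk}[Meaning of the Condition]
Suppose that $u$ holds colour $k$ in just one of two copies of the chain.
This difference is forgotten at rate $\lambda_u$. It can be passed on only when
a neighbour of $u$ proposes $k$, and the left-hand side of \eqref{eq:cond} is
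the rate of such proposals. The proof consists of adding up these two rates over
all such pairs $(u,k)$.
\end{rmk}

For example, let $d_v$ be the degree of $v$, and let $\bar d$ and $\delta$ be
the average and minimum degrees. The parameters suggested in \cite{OT24} are
$\lambda_v = d_v/\bar d$ and $p_v \le \frac23 K/d_v$. They satisfy
$p_v \lambda_v \le \frac23 K / \bar d$, and hence \eqref{eq:cond} with
$\beta = \frac13$. This recovers the corollary given there.

\begin{cor}[Degree-Based Choice]
If $\delta \ge 1$, and $\lambda_v = d_v/\bar d$ and $p_v \le \frac23 K/d_v$ for
every $v \in V$, then $\tmix(\eps) \le 3(\bar d/\delta) \log(2n/\eps)$ for every
$\eps \in (0,1)$.
\end{cor}

\subsection{Queueing Network}

We now let $X$ act as a schedule for a family of queues, one at each vertex.

\begin{defn}[Queueing Network]
Fix arrival rates $\nu \in (0,\infty)^V$. The pair $(X,Q)$ is the Markov chain
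on $\Omega \times \{0,1,2,\dots\}^V$ in which $X$ moves as in
Definition~\ref{def:dyn} and, in state $(x,q)$, each $q_v$ goes up by one at
rate $\nu_v$ and down by one at rate $\one{x_v \ne 0, \, q_v \ge 1}$.
When $\pi$ is unique, the \emph{equilibrium service rate} at $v$ is
$s_v \cq \pi(\{x \in \Omega \mid x_v \ne 0\})$.
\end{defn}

\begin{thm}[Stable Queues]
\label{thm:q}
Assume that \eqref{eq:cond} holds with $\beta > 0$, and that $\nu_v < s_v$ for
every $v \in V$. Then, from any initial state, the time
$\tau \cq \inf\{t \ge 0 \mid Q^t = 0\}$ has finite mean. The chain $(X,Q)$ has a
unique invariant distribution, under which
\[
	\bbE[Q^0_v] \le \frac{\nu_v (1 + T)}{s_v - \nu_v}
	\quad\text{for all}\quad v \in V,
	\quad\text{where}\quad
	T \cq \frac{\log(2en)}{\beta \lmin}.
\]
\end{thm}

\begin{rmk}[Comparison of Bounds]
The bound stated in the arXiv version of \cite{OT24} is
\begin{equation}
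\label{eq:old}
	\bbE[Q^0_v] \le \frac{6 n \log(2n/e)}{\beta \lmin (s_v - \nu_v)^2}.
\end{equation}
That paper normalises the rates by $\sum_v \lambda_v = n$, which forces
$\beta \lmin \le 1$, and hence $1 + T \le (2 + \log(2n))/(\beta\lmin)$.
Also, $0 < \nu_v < s_v \le 1$, and $2 + \log(2n) \le 6n \log(2n/e)$ when
$n \ge 2$. So, under this normalisation and for $n \ge 2$,
Theorem~\ref{thm:q} implies \eqref{eq:old}, and saves a factor of order
$n/(s_v - \nu_v)$.

Some such restrictions are needed for \eqref{eq:old} to be true. Speeding up all
the clocks by a common factor sends its right-hand side to $0$, whereas
$\bbE[Q^0_v] \ge \bbP[Q^0_v \ge 1] \ge \nu_v$, since departures balance
arrivals. When $n = 1$, its right-hand side is negative. The logarithm appears
to be a misprint for $\log(2en)$, and with that reading the implication holds
for $n = 1$ as well.
\end{rmk}

\section{Motivation and Related Work}

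\subsection*{$-$\hspace{0.5em}Multichannel Scheduling}

The dynamics were proposed in \cite{OT24} as a decentralised way to assign
frequencies to routes in a fibreoptic network. For a single channel, Jiang et
al~\cite{JLNSW12} had earlier deduced queue-length bounds from mixing estimates.
Encoding a multichannel configuration as a set of vertex--colour pairs is a
familiar device. Zocca~\cite[\S 3]{Zoc18}, for instance, uses it to turn a
related multichannel protocol into a single-channel one on $V \times [K]$.

\subsection*{$-$\hspace{0.5em}Path Coupling and Direct Coupling}

The only earlier proof of Theorem~\ref{thm:mix} that we know is the original
one. It makes the configurations into an auxiliary graph, whose edges activate
or deactivate one vertex, and takes the graph distance. For two configurations
at distance one, it compares the sets of available colours, with cases according
to which vertex updates. It then carries the estimate along geodesics to all
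pairs, using a continuous-time form of the path coupling theorem of Bubley and
Dyer~\cite{BD97}.

We keep the coupling of \cite{OT24}, and the quantity that we count is equal to
the graph distance used there. The simplification comes from viewing this number
as the size of a set of vertex--colour pairs. Every change in the set can be
attributed to one of its elements, so contraction holds for arbitrary pairs of
configurations straight away. The auxiliary graph, the analysis of adjacent
configurations and the path coupling theorem all drop out, and no other theorem
takes their place.

Counting disagreements directly is an old idea, which predates path coupling;
Jerrum's argument for proper colourings~\cite{Jer95} is a well-known example.
Here, though, the same count applied to disagreeing \emph{vertices} would double
the left-hand side of \eqref{eq:cond}, because a vertex with different colours
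in the two copies affects two possible proposals. Counting pairs avoids this
loss. Condition~\eqref{eq:cond} itself bounds the total influence of a site, in
the spirit of Dobrushin and Shlosman~\cite{DS85}. Dyer, Goldberg and
Jerrum~\cite{DGJ09} explain how such conditions relate to path coupling. We use
none of that theory.

\subsection*{$-$\hspace{0.5em}Queues in a Markovian Environment}

In \cite{OT24}, a sum of squared queue lengths is followed over a time window
long enough for the schedule to average out. We avoid the window by adding a
correction term, built from the Poisson equation for $X$. This is an established
technique for Markov-modulated queues; see, eg, \cite{GHH24} or the tutorial
\cite[\S 3.2]{VJHM26}. Our only addition is to bound the correction using
Theorem~\ref{thm:mix}.

\subsection*{$-$\hspace{0.5em}Notation}

Times are written as superscripts and vertices as subscripts. A subscript on
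$\bbP$ or $\bbE$ gives the initial state. The \emph{drift} of a function of a
Markov chain is the generator applied to that function---ie, the sum, over the
possible transitions, of the rate times the change in the function.

\section{Proofs of Main Theorems}

\subsection{Mixing}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Run copies $X$ and $Y$ from $x$ and $y$ with the same clocks and proposals.
Call $(u,k) \in V \times [K]$ a \emph{discrepancy} at time $t$ if exactly one of
$X^t_u$ and $Y^t_u$ equals $k$, and let $D^t$ be the number of discrepancies.
Then, $D^0 \le 2n$, and $D^t \ge 1$ whenever $X^t \ne Y^t$.

An update at $v$ overwrites $v$ in both copies, so regard it as deleting all the
discrepancies at $v$ and then creating at most one. It creates $(v,k)$ only if
$v$ proposes $k$ and $k$ is blocked at $v$ in exactly one copy. In that case,
$(u,k)$ is a discrepancy for some $u \sim v$, namely any blocking neighbour;
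charge the creation to one such $(u,k)$.

Each current discrepancy $(u,k)$ is therefore deleted at rate $\lambda_u$, and
is charged only when a neighbour of $u$ proposes $k$. By \eqref{eq:cond}, its
contribution to the drift of $D$ is at most
\[
	-\lambda_u + \sum_{v : v \sim u} \lambda_v p_v / K
	\le -\beta \lambda_u \le -\beta \lmin.
\]
The pair $(X,Y)$ is a finite Markov chain, so $\frac{d}{dt} \bbE[D^t]$ is the
mean drift, which is thus at most $-\beta \lmin \bbE[D^t]$. Hence,
\[
	\tv{\bbP_x[X^t \in \cdot] - \bbP_y[X^t \in \cdot]}
	\le \bbP[X^t \ne Y^t] \le \bbE[D^t] \le 2n e^{-\beta \lmin t}.
\]
This is \eqref{eq:mix}, as the bound $1$ is trivial. Averaging $y$ over any
invariant distribution gives the remaining claims.
\end{proof}

\subsection{Queues}

We use the standard drift criteria for recurrence and for stationary moments;
see \cite{Fos53} and \cite{GZ08}, respectively. We recall their proof, since our
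chain need not be irreducible.

\begin{crit}
Let $Z$ be a Markov chain on a countable set, with generator $\mcG$, bounded
total jump rates and finitely many possible jumps from each state.
Let $L$ be a non-negative function on the states.
\begin{itemize}
\item[\textup{(i)}]
Suppose that $\mcG L \le -1$ outside a finite set $F$, and that some state
$z_\star$ can be reached from every state. Then, the hitting time of $z_\star$
has finite mean from every state, and $Z$ has a unique invariant distribution.
\item[\textup{(ii)}]
Suppose that $\mcG L \le b - f$ for a constant $b \ge 0$ and a function
$f \ge 0$. Then, $f$ has mean at most $b$ under any invariant distribution.
\end{itemize}
\end{crit}

\begin{proof}
We apply Dynkin's formula, localised and combined with Fatou's lemma.
In (i), it bounds the mean time to reach $F$ from $z$ by $L(z)$. As $\mcG L$ is
bounded above, it also bounds $\bbE_z[L(Z^1)]$ over $z \in F$. Once in $F$,
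split time into rounds: run for unit time, then wait until the chain is in $F$.
Given the past, each round has bounded mean length and visits $z_\star$ with
probability bounded away from $0$. So, $z_\star$ is hit in finite mean time from
every state. Its class is thus positive recurrent, and is the only closed class.

In (ii), the formula gives
$\frac1t \int_0^t \bbE_z[f(Z^r) \wedge M] \, dr \le (b + L(z)/t) \wedge M$
for all $M > 0$. Average $z$ over the invariant distribution, let
$t \to \infty$ and then let $M \to \infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Let $\mcA$ and $\mcG$ be the generators of $X$ and $(X,Q)$. Fix $v \in V$, and
put
\[
	a_v(x) \cq \one{x_v \ne 0},
	\qquad
	g_v(x) \cq \int_0^\infty \bigl( s_v - \bbE_x[a_v(X^t)] \bigr) \, dt,
	\qquad
	h_v \cq g_v - \min_\Omega g_v.
\]
By Theorem~\ref{thm:mix}, the integral converges, and
\[
	0 \le h_v \le \max_{x,y \in \Omega} \bigl( g_v(x) - g_v(y) \bigr)
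	\le \int_0^\infty \min\bigl\{ 2n e^{-\beta \lmin t}, \, 1 \bigr\} \, dt
	= T.
\]
By the backward equation,
$\mcA h_v(x) = -\int_0^\infty \frac{d}{dt} \bbE_x[a_v(X^t)] \, dt
= a_v(x) - s_v$.

Now, take the non-negative function
\[
	L_v(x,q) \cq \tfrac12 q_v (q_v + 1) + q_v h_v(x).
\]
It changes through arrivals at $v$, services at $v$ and updates of $X$.
Listing these in order,
\begin{equation}
\label{eq:drift}
\begin{aligned}
	\mcG L_v
	&= \nu_v (q_v + 1 + h_v)
	- a_v \bigl( q_v + h_v \one{q_v \ge 1} \bigr)
	+ q_v (a_v - s_v)
	\\
	&\le \nu_v (1 + T) - (s_v - \nu_v) q_v,
\end{aligned}
\end{equation}
as the two terms $a_v q_v$ cancel. Since $s_v > \nu_v$ for every $v$, the sum
$\sum_v L_v$ has drift at most $-1$ outside a finite set.

Fix $x_\star \in \Omega$ with $\pi(x_\star) > 0$. By Theorem~\ref{thm:mix},
$X$ can reach any state in the support of $\pi$ from anywhere. Since $s_v > 0$,
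this support contains a state in which $v$ is active. So, $(x_\star, 0)$ can be
reached from every state: activate each vertex in turn and empty its queue, then
move to $x_\star$, with no arrivals meanwhile.

Criterion~(i) now shows that $\tau$ has finite mean and that $(X,Q)$ has a
unique invariant distribution. Criterion~(ii), applied to \eqref{eq:drift},
gives $(s_v - \nu_v) \bbE[Q^0_v] \le \nu_v (1+T)$ under this distribution.
\end{proof}

\end{document}
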